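# Optimal approximation ratios for the ε-indicator in multicriteria linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ε-indicator measures how well a set $A$ approximates a Pareto frontier. Diessel proved that its exact value is NP-hard to compute for multicriteria linear programs when the number $K$ of criteria is part of the input. We determine how well the value can be approximated for such programs when $A$ is a list of $N$ points, each attainable or dominated by an attainable point. The distance from the ideal point to $A$ always gives the ratio $2N-1$. No computable ratio $o(N)$ is possible in polynomial time unless FPT = W[1]. For every fixed $\delta>0$, the ratio $N^{1-\delta}$ is NP-hard, and W[1]-hard with parameter $K$. We also determine the cost of constant ratios. Let $L$ be the input length and $\rho$ the objective range divided by the indicator value. Every fixed non-integer ratio $\alpha>2$ can be achieved in time $L^{O(\rho^{1/k}\log L)}$, where $k=\lfloor\alpha\rfloor-1$. Under Gap-ETH this exponent is optimal up to a constant factor. Ratios below 2 are NP-hard even for bounded $\rho$. These lower bounds hold even if $A$ consists of nondominated points.

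*Keywords:* Multiple objective programming; quality measure; hardness of approximation; parameterized complexity

## 1. Introduction

A method for multicriteria optimization typically returns finitely many objective vectors in place of the Pareto frontier. The user then needs to know how much is lost by choosing only among these vectors. The ε-indicator (Zitzler et al., 2003) expresses this loss as one number. It is difficult to evaluate because the frontier is known only through the constraints of the problem.

Diessel (2021, Theorem 1) showed that computing the indicator exactly is NP-hard for linear programs with an unbounded number of criteria. For a stopping rule, however, the order of magnitude is often enough, and hardness of the exact value does not exclude a good estimate.

In this paper we strengthen that theorem to lower bounds on approximation ratios, and we give algorithms that match them. For linear programs and approximations with $N$ points, the best polynomial-time ratio is linear in $N$, assuming FPT ≠ W[1]. Constant ratios require more time, and the amount depends on how small the indicator is compared with the range of the objectives.

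### 1.1. Literature review

The closest work is Diessel (2021). Its reduction takes a simplex of dominated points as the approximation, and no bound on approximation ratios is derived. For finite approximations, the same paper computes the indicator exactly from at most $(N+K)^K$ subproblems, one per corner point. Corner points are related to the local upper bounds of Klamroth et al. (2015). It also observes that the distance from the ideal point bounds the indicator from above, and uses this to choose big-M constants. We are not aware of earlier results on approximation ratios for evaluating the indicator.

Sayın (2000) studies the computation of the related coverage error, and Warnow (2026) compares the indicator with other quality measures. The construction of small approximate frontiers (Papadimitriou & Yannakakis, 2000; Vassilvitskii & Yannakakis, 2005) is a different task from the evaluation of a given one. In computational convexity, Freund & Orlin (1985) proved hardness of polytope containment. König (2014) proved NP-hardness and W[1]-hardness for exact Hausdorff distances between polytopes in $\ell_p$-norms with finite $p$.

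Our proofs borrow several techniques:

- Encoding a clique by a product of planar gadgets follows Giannopoulos et al. (2012) and König (2014). The graph of partial assignments is due to Feige et al. (1996). Groups of square-root size are a standard route to quasi-polynomial lower bounds (Aaronson et al., 2014).
- Enumerating short averages goes back to Althöfer (1994) and Lipton et al. (2003). Repeatedly selecting a frequent coordinate is the greedy covering argument (Lovász, 1975), and a similar step appears in Fredman & Khachiyan (1996).

### 1.2. Results and organization of the paper

Section 2 defines the problem. Section 3 proves the inapproximability results (Theorem 1) by a layered construction that amplifies a gap. It also shows that no finite ratio is achievable for polyhedral approximations unless P = NP, which is why we concentrate on finite ones.

Section 4 contains the algorithms. The ideal point gives the ratio $2N-1$ for every convex problem, regardless of the number of criteria (Theorem 2). For linear programs and any integer $k\ge1$, each constant ratio above $k+1$ is achievable in time $L^{O(\rho^{1/k}\log L)}$ (Theorem 3). Section 5 shows that, under Gap-ETH, every ratio below $k+2$ requires an exponent of this order (Theorem 4).

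### 1.3. Notation

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_U$ is the incidence vector of a set $U$. Inequalities between vectors are componentwise. The symbol $\psi$ stands for an arbitrary computable nondecreasing function.

## 2. Approximating the ε-indicator

### 2.1. The ε-indicator

Let $Z\subseteq\mathbb R^K$ be the nonempty set of attainable objective vectors of a minimization problem. We assume that $Z+\mathbb R^K_{\ge0}$ is convex and that the ideal point $z^I$, given by $z^I_i=\inf_{z\in Z}z_i$, is finite. As in Diessel (2021), an *approximation* is required to satisfy
$$A\subseteq Z+\mathbb R^K_{\ge0}.\tag{1}$$

**Definition 1** (ε-indicator). For a nonempty compact approximation $A$, put
$$d_A(z)=\min_{a\in A}\max_{i\in[K]}(a_i-z_i),\qquad \varepsilon(Z,A)=\sup_{z\in Z}d_A(z).$$

The function $d_A$ is nonincreasing in each coordinate. By (1) and convexity, $\operatorname{conv}A\subseteq Z+\mathbb R^K_{\geq 0}$. Hence
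$$d_A(z)\le\varepsilon(Z,A)\le d_A(z^I)\qquad\text{for all }z\in Z\cup\operatorname{conv}A.\tag{2}$$
A point $a\in A$ with minimal coordinate sum has $d_A(a)=0$. Thus $\varepsilon(Z,A)$ is the least $\varepsilon\ge0$ such that every $z\in Z$ has some $a\in A$ with $a\le z+\varepsilon\mathbf 1$, which is the usual definition.

### 2.2. The computational problem

An *instance* consists of a rational multicriteria linear program with attainable set $Z$ and an explicit list $A$ of $N\geq1$ rational points satisfying (1). Its encoding length is $L$, so $KN\le L$.

**Definition 2** (Ratio and relative range). An algorithm has *ratio* $\alpha\ge1$ if it returns a number $v$ with $v\le\varepsilon(Z,A)\le\alpha v$. The *range* and, if $\varepsilon(Z,A)>0$, the *relative range* of an instance are
$$R=\max_{a\in A}\max_{i\in[K]}(a_i-z_i^I),\qquad \rho=\frac{R}{\varepsilon(Z,A)}.$$

By (2), $\rho\ge1$. If $A$ consists of nondominated points and the frontier is scaled to lie in $[0,1]^K$, then $\rho\le1/\varepsilon(Z,A)$.

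## 3. Complexity

Our reductions start from the following problem.

**Definition 3** (Multicolored Clique). Given a graph $G$ whose vertex set $V$ is partitioned into nonempty parts $V_1,\dots,V_h$, decide whether $G$ has a *full* clique, meaning one that meets every part.

This problem is NP-hard, and W[1]-hard with parameter $h$. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $\psi(h)|V|^{o(h)}$ (Chen et al., 2006; Cygan et al., 2015, Chapters 13 and 14).

The obstacle to a large gap is condition (1). Adding points to $A$ forces their convex combinations into $Z+\mathbb R^K_{\ge0}$, and these must be approximated too. We therefore arrange $A$ in layers, each of which approximates the convex hull of the previous one. One additional criterion records the number of the layer.

**Definition 4** (Layered system). Let $r\ge2$ and $H\ge1$ be integers. An *$(r,H)$-system* in $\mathbb R^d$ consists of

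- a polytope $P=\{Fx+c\mid Ex\le e\}\subseteq\mathbb R^d_{\ge0}$ with integer data, where $\{x\mid Ex\le e\}$ is nonempty and bounded, and
- nonempty finite sets $B_1,\dots,B_{r-1}\subseteq\mathbb Z^d_{\ge0}$,

such that
$$\text{for all }\ell\in[r-2]\text{ and }u\in\operatorname{conv}B_\ell\text{ there is }b\in B_{\ell+1}\text{ with }b\le Hu.\tag{3}$$
The system is *covered* if every $p\in P$ has some $b\in B_1$ with $b\le p$. It is *$M$-exposed* if there is $p\in P$ such that every $b\in B_1\cup\dots\cup B_{r-1}$ has a coordinate $i$ with $b_i\ge\max\{1,Mp_i\}$.

If all $B_\ell$ equal one set $B$, then (3) holds with $H=|B|$, since some coefficient of a convex combination is at least $1/|B|$.

**Lemma 1** (Gap amplification). *Let an $(r,H)$-system in $\mathbb R^d$ and integers $t,\beta\ge1$ be given, where $\beta$ bounds all coordinates of points in $P$ and in the sets $B_\ell$. Put*
$$Q=tr^2,\qquad M_0=(r+1)Q(QH)^{r-2}.$$
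*In polynomial time one can construct an instance with $K=d+2$ and $N=1+\sum_\ell|B_\ell|$, in which $A\subseteq Z$, all points of $Z$ are nondominated, and the following hold.*

1. *$\varepsilon(Z,A)\ge1$ and $\rho\le\beta M_0$.*
2. *If the system is covered, then $\varepsilon(Z,A)\le1+1/t$.*
3. *If the system is $M_0$-exposed, then $\varepsilon(Z,A)\ge r$.*

*Proof.* For $\ell\in[r-1]$ let $M_\ell=(r+1)(QH)^{r-1-\ell}$. Then $M_0=QM_1$, and $M_\ell=QHM_{\ell+1}$ for $\ell\in[r-2]$. In $\mathbb R^{1+d}$, with coordinates $0,\dots,d$, define the layers
$$Y_0=\{0\}\times M_0P,\qquad Y_\ell=\{\ell\}\times M_\ell B_\ell\quad(\ell\in[r-1]),\qquad Y_r=\{(r,0,\dots,0)\}.$$
Let $A^\circ=Y_1\cup\dots\cup Y_r$ and $Z^\circ=\operatorname{conv}(Y_0\cup A^\circ)$. By the disjunctive formulation of Balas (1998), $Z^\circ$ consists of the vectors
$$\bigl(0,M_0(Fx+\mu_0c)\bigr)+\sum_{a\in A^\circ}\mu_aa\quad\text{with}\quad Ex\le\mu_0e,\quad\mu\ge0,\quad\mu_0+\sum_{a\in A^\circ}\mu_a=1.$$
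Here $\mu_0=0$ forces $x=0$, by boundedness.

Put $W=r+d\beta M_0$. We obtain $Z$ and $A$ from $Z^\circ$ and $A^\circ$ by appending the criterion
$$z_{d+1}=-(z_0+\dots+z_d)/W\in[-1,0].$$
Then $Z$ lies in a hyperplane with a strictly positive normal, so all its points are nondominated. The numbers $M_\ell$ have $O(r\log(trH))$ bits, so the construction takes polynomial time.

*Proof of statement 1.* Coordinate $0$ vanishes on $Y_0$ and is at least $1$ on $A$. This gives $\varepsilon(Z,A)\ge1$. Every criterion varies over $Z$ by at most $\beta M_0$, so $\rho\le R\le\beta M_0$.

*Proof of statement 2.* Differences in the last criterion are at most $1$, so it suffices to consider $Z^\circ$ and $A^\circ$. Write $(z_0,z')\in Z^\circ$ as a convex combination $\sum_{j=0}^r\lambda_jy^j$ with $y^j\in\operatorname{conv}Y_j$. Since $Q\ge r+1$, there is a least index $\ell$ with $\lambda_\ell\ge1/Q$. The lower layers have total weight at most $\ell/Q$, and therefore
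$$z_0\ge\ell(1-\ell/Q)\ge\ell-1/t.$$
It remains to find $(a_0,a')\in A^\circ$ with $a_0\le\ell+1$ and $a'\le z'$. We use that all layers are nonnegative.

- If $\ell=0$, then $z'\ge M_0p/Q=M_1p$ for some $p\in P$. Choose $b\in B_1$ with $b\le p$ and take $(1,M_1b)$.
- If $1\le\ell\le r-2$, then $z'\ge M_\ell u/Q=M_{\ell+1}Hu$ for some $u\in\operatorname{conv}B_\ell$. Choose $b$ by (3) and take $(\ell+1,M_{\ell+1}b)$.
- If $\ell\ge r-1$, take the point of $Y_r$.

*Proof of statement 3.* Let $p$ witness that the system is $M_0$-exposed, and let $z\in Z$ extend $(0,M_0p)$. The point of $Y_r$ exceeds $z$ by $r$ in coordinate $0$. Every other point $(\ell,M_\ell b)$ of $A^\circ$ has a coordinate $i$ in which it exceeds $z$ by
$$M_\ell b_i-M_0p_i\ge(M_\ell-1)b_i\ge r.$$
Thus $d_A(z)\ge r$. □

We now derive systems from a partitioned graph $G$. Define
$$P(G)=\{2(\mathbf 1-x)\mid x\in[0,1]^V,\ x_u+x_{u'}\le1\text{ for all distinct nonadjacent }u,u'\}.$$
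For a nonempty set $J$ of indices of parts, let $b^J$ be the incidence vector of $\bigcup_{j\in J}V_j$.

**Lemma 2** (Graph polytope).

1. *If $G$ has a full clique, then there is $p\in P(G)$ such that every $b^J$ has a coordinate $u$ with $b^J_u=1$ and $p_u=0$.*
2. *For every $p\in P(G)$ there is a possibly empty clique $U$ such that $b^J\le p$ whenever $U$ misses all parts indexed by $J$.*

*Proof.* For the first statement, take $p=2(\mathbf 1-\mathbf 1_U)$ for a full clique $U$. For the second, write $p=2(\mathbf 1-x)$. The set $U=\{u\mid x_u>1/2\}$ is a clique, and $p_u\ge1$ outside $U$. □

Apply Lemma 1 to $P(G)$ and $B_1=\dots=B_{r-1}=\{b^{\{1\}},\dots,b^{\{h\}}\}$, with $H=h$ and $\beta=2$. We call the resulting instance $I(G,r,t)$. It satisfies
$$N=(r-1)h+1,\qquad\rho\le2(r+1)(tr^2)^{r-1}h^{r-2}.\tag{4}$$
By Lemma 2, its indicator is at least $r$ if $G$ has a full clique, and at most $1+1/t$ otherwise. An algorithm with ratio $\alpha$ distinguishes these cases whenever
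$$\alpha(1+1/t)<r.\tag{5}$$

**Theorem 1** (Inapproximability of the ε-indicator). *The following hold for multicriteria linear programs with $K$ part of the input, even if $A$ is a set of $N$ nondominated points.*

1. *Every constant ratio is strongly NP-hard to achieve. Every constant ratio $\alpha<2$ is NP-hard to achieve even if $\rho$ is bounded by a constant depending only on $\alpha$.*
2. *Let $g:\mathbb N\to\mathbb N$ be computable with $g(N)=o(N)$. Unless FPT = W[1], no algorithm achieves the ratio $g(N)$ in time $\psi(N)L^{O(1)}$.*
3. *For every fixed $0<\delta<1$, achieving the ratio $N^{1-\delta}$ is NP-hard, and W[1]-hard with parameter $K$. Under ETH it is impossible in time $\psi(K)L^{o(K)}$.*

*Proof of statement 1.* Use $I(G,r,1)$ with a constant $r>2\alpha$. Then (5) holds, and all numerators and denominators are polynomially bounded in $|V|$. For $\alpha<2$, use $r=2$ and a constant $t$ satisfying (5). In that case (4) gives $\rho\le24t$.

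*Proof of statement 2.* Given $h$, compute the least $r\ge2$ with $g((r-1)h+1)<r/2$. It exists because $g(N)=o(N)$. The instance $I(G,r,1)$ satisfies (5) with $\alpha=g(N)$. Both $r$ and $N$ depend only on $h$, so an algorithm as in the statement would make Multicolored Clique fixed-parameter tractable.

*Proof of statement 3.* We need a system of dimension $2h$. Assume $h\ge2$. After adding isolated vertices, all parts have the same size $q$, and the number $m$ of nonadjacent pairs with endpoints in different parts is positive. Number the vertices within each part $0,\dots,q-1$. Choose
$$r=(4m)^{\lceil1/\delta\rceil},\qquad H=m,\qquad t=1.$$
These numbers determine $M_0$. Put $\Gamma=qM_0$ and define
$$s(u)=(\Gamma^u,\Gamma^{q-1-u}),\qquad P=\bigl(q\cdot\operatorname{conv}\{s(0),\dots,s(q-1)\}\bigr)^h\subseteq(\mathbb R^2)^h.$$
The polytope $P$ is described by $hq$ convex-combination variables. For each nonadjacent pair $u\in V_j$, $u'\in V_{j'}$ with $j<j'$, form the vector with $s(u)$ in block $j$, with $s(u')$ in block $j'$, and with zeros elsewhere. Let every $B_\ell$ be the set of these $m$ vectors. This is an $(r,H)$-system, and we can take $\beta=q\Gamma^{q-1}$.

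Suppose that there is no full clique, and let $p\in P$. Selecting a coefficient of at least $1/q$ in each block gives vertices $u_j\in V_j$ with $p\ge(s(u_1),\dots,s(u_h))$. Two of them are nonadjacent, and their vector $b$ satisfies $b\le p$. So the system is covered.

Suppose instead that vertices $u_j\in V_j$, $j\in[h]$, form a clique, and let $p=q(s(u_1),\dots,s(u_h))$. Every $b\in B_\ell$ has some block $j$ equal to $s(u)$ with $u\ne u_j$. Take the first coordinate of that block if $u>u_j$, and the second otherwise. In this coordinate $b_i\ge1$ and $b_i\ge\Gamma p_i/q=M_0p_i$. So the system is $M_0$-exposed.

Lemma 1 gives an instance with $K=2h+2$ and $N\le rm$. Since $r^\delta\ge4m$, we have $N^{1-\delta}\le r^{1-\delta}m\le r/4$, so (5) holds. The number $\beta$ has $O(qr\log(qrm))$ bits. For fixed $\delta$ the reduction therefore takes polynomial time. All three claims follow because $K$ is linear in $h$. □

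The corner-point method computes the exact value in time $L^{O(K)}$. By statement 3, under ETH this order of the exponent cannot be improved even for the ratio $N^{1-\delta}$.

For polyhedral approximations, as in the original reduction of Diessel (2021), no amplification is needed. The following is a variant of the containment hardness of Freund & Orlin (1985).

**Proposition 1** (Polyhedral approximations). *For multicriteria linear programs and a simplex $A\subseteq Z$ given by its vertices, deciding whether $\varepsilon(Z,A)>0$ is NP-hard.*

*Proof.* Let $A=\operatorname{conv}\{b^{\{1\}},\dots,b^{\{h\}}\}$ and $Z=\operatorname{conv}(P(G)\cup A)$, formulated as in Lemma 1. Without a full clique, Lemma 2 puts $P(G)$, and hence $Z$, inside the convex set $A+\mathbb R^V_{\ge0}$. The indicator is then $0$. With a full clique, some $p\in P(G)$ has a zero in every part. Each $a\in A$ is at least $1/h$ throughout some part, so $d_A(p)\ge1/h$. □

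## 4. Algorithms to approximate the ε-indicator

### 4.1. The ideal point gives a linear ratio

We first show that a finite set which approximates its own convex hull contains a point close to its componentwise minimum.

**Lemma 3** (Point near the componentwise minimum). *Let $A\subseteq\mathbb R^K$ consist of $N\ge1$ points, with componentwise minimum $y$. Suppose that $d_A(z)\le\varepsilon$ for all $z\in\operatorname{conv}A$, where $\varepsilon\ge0$. Then some $a\in A$ satisfies*
$$a\le y+2(N-1)\varepsilon\mathbf 1.$$

*Proof.* Call a nonempty proper subset $D\subset A$ *detached in coordinate $i$* if the numbers
$$\sigma=\max_{a\in D}a_i,\qquad\sigma'=\min_{a\in A\setminus D}a_i$$
satisfy $\sigma'-\sigma>2\varepsilon$. We claim that any two detached sets intersect.

Suppose that $D$ and $D'$ are disjoint, and detached in coordinates $i$ and $j$ respectively. Choose $b\in D$ with minimal $b_j$ and $c\in D'$ with minimal $c_i$. Since $c\notin D$ and $b\notin D'$, both $c_i-b_i$ and $b_j-c_j$ are positive. By symmetry we may assume
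$$c_i-b_i\le b_j-c_j.$$
Let $\sigma,\sigma'$ belong to $D$ and $i$. As $b_i\le\sigma$ and $c_i\ge\sigma'$, the segment from $b$ to $c$ contains a point $z$ with $\sigma+\varepsilon<z_i<\sigma'-\varepsilon$. Along this segment, coordinate $j$ falls at least as fast as coordinate $i$ rises. Hence $b_j-z_j\ge z_i-b_i>\varepsilon$.

Take $a\in A$ with $a\le z+\varepsilon\mathbf 1$. Then $a_i<\sigma'$, so $a\in D$. But also $a_j<b_j$, contradicting the choice of $b$. This proves the claim.

We now use induction on $N$. Suppose first that no detached set exists, which includes the case $N=1$. Then consecutive values in each coordinate differ by at most $2\varepsilon$, and every $a\in A$ satisfies the conclusion.

Otherwise let $D$ be detached in coordinate $i$, and let $y'$ be its componentwise minimum. If $z\in\operatorname{conv}D$ and $a\in A$ satisfies $a\le z+\varepsilon\mathbf 1$, then $a_i\le\sigma+\varepsilon<\sigma'$, so $a\in D$. Thus $D$ satisfies the hypothesis of the lemma, and by induction some $a\in D$ has
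$$a\le y'+2(|D|-1)\varepsilon\mathbf 1.\tag{6}$$

Fix a coordinate $j$. List the values up to $y'_j$ that it takes on $A$ as $y_j=\nu_0<\dots<\nu_n=y'_j$. The first $n$ values occur only outside $D$, so $n\le N-|D|$. If $\nu_{l+1}-\nu_l>2\varepsilon$ for some $l<n$, then $\{b\in A\mid b_j\le\nu_l\}$ would be detached and disjoint from $D$, contrary to the claim. Therefore
$$y'_j\le y_j+2(N-|D|)\varepsilon.$$
Together with (6), this completes the induction. □

**Theorem 2** (Linear ratio). *Let $Z+\mathbb R^K_{\ge0}$ be convex with a finite ideal point, and let $A\subseteq Z+\mathbb R^K_{\ge0}$ consist of $N\ge1$ points. Then*
$$\varepsilon(Z,A)\le d_A(z^I)\le(2N-1)\,\varepsilon(Z,A).$$
*For linear programs, the ratio $2N-1$ is therefore achievable in polynomial time with $K$ single-criterion optimizations.*

*Proof.* Write $\varepsilon=\varepsilon(Z,A)$. By (2), the first inequality holds and Lemma 3 applies. The componentwise minimum $y$ of $A$ satisfies $y\le z+\varepsilon\mathbf 1$ for every $z\in Z$, and hence $y\le z^I+\varepsilon\mathbf 1$. Lemma 3 now gives $a\in A$ with $a\le z^I+(2N-1)\varepsilon\mathbf 1$. The algorithm returns $d_A(z^I)/(2N-1)$. □

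By statement 2 of Theorem 1, the linear order of this ratio is optimal unless FPT = W[1].

### 4.2. Constant ratios

Fix an integer $k\ge1$. For an integer $h\ge2$ put
$$\lambda=\lceil\log(2KN)\rceil,\qquad w=h\lambda.$$
We evaluate $d_A$ on two kinds of candidates.

- For every nonempty set $S\subseteq[K]\times A$ with $|S|\le kw$, we take the point $z$ of one optimal solution of
$$\max\ \tau\quad\text{s.t.}\quad\tau\le a_i-z_i\ \text{ for all }(i,a)\in S,\qquad z\in Z.\tag{7}$$
- We take every average of $w$ points of $A$, with repetitions allowed.

Problem (7) is the corner-point subproblem of Diessel (2021), restricted to few criteria. It is a feasible linear program, and it is bounded because $z^I$ is finite.

Let $v_h$ be the largest value of $d_A$ on a candidate. The points of $A$ are among the averages, so (2) and the remark following it give $0\le v_h\le\varepsilon(Z,A)$.

**Lemma 4** (Few criteria). *For every $z^*\in Z$ and $T\subseteq[K]$ with $|T|\le kw$, there is $a\in A$ with $a_i\le z_i^*+v_h$ for all $i\in T$.*

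*Proof.* Assume $T\ne\emptyset$ and put $\varphi=\min_{a\in A}\max_{i\in T}(a_i-z_i^*)$. For each $i\in T$, consider the points $a\in A$ with $a_i-z_i^*\ge\varphi$. If there are any, let $a^{(i)}$ be one with minimal $i$th coordinate. Let $S$ consist of the pairs $(i,a^{(i)})$ obtained in this way. It is nonempty.

The pair $(z^*,\varphi)$ is feasible for (7). So the candidate $z$ for $S$ satisfies $a^{(i)}_i-z_i\ge\varphi$ for all pairs in $S$. Every $a\in A$ has some $i\in T$ with $a_i-z_i^*\ge\varphi$, and for this index $a_i\ge a_i^{(i)}\ge z_i+\varphi$. Thus $\varphi\le d_A(z)\le v_h$. □

To pass from few criteria to all criteria, we average points whose large errors lie in different coordinates.

**Lemma 5** (Spreading the errors). *Let $B\subseteq A$, and let a set $X(a)\subseteq[K]$ be given for each $a\in B$. Suppose that every $T'\subseteq[K]$ with $|T'|\le w$ is disjoint from some $X(a)$. Then there are $a^1,\dots,a^w\in B$ such that each $i\in[K]$ lies in $X(a^l)$ for at most $3w/h$ indices $l$.*

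*Proof.* Start with $B'=B$. While some $i$ lies in $X(a)$ for more than $|B'|/h$ points $a\in B'$, select $i$ and delete these points. By hypothesis, $B'$ is nonempty as long as at most $w$ coordinates have been selected. After $w$ selections, however, we would have
$$|B'|\le N(1-1/h)^w\le Ne^{-\lambda}<1.$$
So the process stops earlier, with $B'$ nonempty.

Draw $a^1,\dots,a^w$ independently and uniformly from $B'$. Let $\xi_i$ count the indices $l$ with $i\in X(a^l)$. Then $\mathbb E[2^{\xi_i}]\le(1+1/h)^w\le e^\lambda$, and Markov's inequality gives
$$\Pr[\xi_i\ge3\lambda]\le(e/8)^\lambda\le2^{-\lambda}\le\frac1{2K}.$$
With positive probability, all $\xi_i$ are less than $3\lambda=3w/h$. □

**Lemma 6** (Error bound). *We have $\varepsilon(Z,A)\le(k+1)v_h+(3/h)^kR$.*

*Proof.* Fix $z^*\in Z$ and put $\theta_j=(j+1)v_h$ and $\Delta_j=(3/h)^jR$. We prove the following by induction on $j=0,\dots,k$. For every $T\subseteq[K]$ with $|T|\le(k-j)w$ there is $a\in A$ such that
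$$a_i-z_i^*\le\theta_j\quad(i\in T),\qquad a_i-z_i^*\le\theta_j+\Delta_j\quad(i\in[K]).\tag{8}$$
For $j=0$ this follows from Lemma 4, since $a_i-z_i^*\le R$ and $v_h\ge0$.

Assume the statement for some $j<k$, and let $|T|\le(k-j-1)w$. Let $B$ be the set of points of $A$ that satisfy (8) for $j$ and $T$, and put
$$X(a)=\{i\mid a_i-z_i^*>\theta_j\}.$$
For $|T'|\le w$, the induction hypothesis applied to $T\cup T'$ yields $a\in B$ with $X(a)\cap T'=\emptyset$. Thus Lemma 5 applies. The average $z$ of the points it provides satisfies
$$z_i-z_i^*\le\theta_j\quad(i\in T),\qquad z_i-z_i^*\le\theta_j+\tfrac3h\Delta_j\quad(i\in[K]).$$
Since $z$ is a candidate, some $a\in A$ has $a\le z+v_h\mathbf 1$. This point satisfies (8) for $j+1$.

Taking $j=k$ and $T=\emptyset$ gives $d_A(z^*)\le\theta_k+\Delta_k$. As $z^*$ was arbitrary, the lemma follows. □

The bound of Lemma 6 can be evaluated during the computation, so the algorithm does not need to know $\rho$.

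> **Algorithm 1:** Approximation of the ε-indicator
>
> **Input:** An instance, an integer $k\ge1$ and a rational $\eta>0$
>
> **Output:** A number $v$ with $v\le\varepsilon(Z,A)\le(k+1+\eta)v$
>
> 1. Compute $z^I$ and $R$. If $d_A(z^I)=0$, return $0$.
> 2. For $h=2,4,8,\dots$ compute $v_h$. Return $v_h$ as soon as $(3/h)^kR\le\eta v_h$.

**Theorem 3** (Constant ratios). *Fix an integer $k\ge1$ and a constant $\alpha>k+1$. For linear programs and finite approximations, the ratio $\alpha$ is achievable in time $L^{O(\rho^{1/k}\log L)}$. The implied constant depends only on $k$ and $\alpha$. Instances with indicator $0$ are solved in polynomial time.*

*Proof.* After decreasing $\alpha$ slightly, we may assume that it is rational. Run Algorithm 1 with $\eta=\alpha-k-1$, and write $\varepsilon=\varepsilon(Z,A)$. By Theorem 2, step 1 returns exactly when $\varepsilon=0$. By Lemma 6, any value returned in step 2 is correct.

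Suppose that $h\ge h^*:=3(\alpha\rho/\eta)^{1/k}$. Then $(3/h)^kR\le\eta\varepsilon/\alpha$, and Lemma 6 gives
$$(k+1)v_h\ge(1-\eta/\alpha)\varepsilon=(k+1)\varepsilon/\alpha.$$
Hence $v_h\ge\varepsilon/\alpha$, and the stopping test succeeds. All values of $h$ used are therefore at most $2h^*$, so $w=O(\rho^{1/k}\log L)$. Each round has at most $(KN+1)^{kw}+N^w$ candidates, and each candidate takes time polynomial in $L$ and $w$. □

For bounded $\rho$ the ratio 2 is thus a threshold. Smaller constant ratios are NP-hard by Theorem 1, once the bound on $\rho$ is large enough. Larger ones are achievable in quasi-polynomial time.

## 5. Optimality of the running time

Each averaging step in Lemma 6 costs one unit in the ratio and reduces the remaining error by a factor of order $h$. The layers of Lemma 1 make the same exchange, which leads to a matching lower bound.

To capture the factor $\log L$ as well, we use Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017). It states that there are constants $c_0>0$ and $0<\gamma_0<1$ with the following property. No algorithm with running time $O(2^{c_0m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\gamma_0m$ clauses.

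**Theorem 4** (Lower bound on the running time). *Fix an integer $k\ge1$ and a constant $1\le\alpha<k+2$. The following hold for linear programs and finite sets $A$ of nondominated points.*

1. *Under ETH, no algorithm achieves the ratio $\alpha$ in time $\psi(\rho)L^{o(\rho^{1/k})}$.*
2. *Under Gap-ETH, there is $c>0$ such that for every sufficiently large constant $\rho_0$, no algorithm achieves the ratio $\alpha$ on the instances with $\rho\le\rho_0$ in time $O\bigl(L^{c\rho_0^{1/k}\log L}\bigr)$.*

*Proof.* Set $r=k+2$ and fix $t$ satisfying (5).

*Proof of statement 1.* By (4), the instance $I(G,r,t)$ has $\rho=O(h^k)$, and its length is polynomial in $|V|$. The algorithm would solve Multicolored Clique in time $\psi(O(h^k))|V|^{o(h)}$, contradicting ETH.

*Proof of statement 2.* Fix an integer $h\ge1$. Given a formula with $m$ clauses, put $w=\lceil\sqrt{m/h}\,\rceil$. We may assume that $m$ is so large that $m\ge h$ and $2^w\ge h$. Then
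$$m\le hw^2\le4m.$$
Distribute the clauses into $hw$ groups of at most $w$ clauses each. Build a graph $G$ with one part per group. The vertices of a part are the assignments to the variables of its group that satisfy the whole group, so there are at most $8^w$ of them. An empty group contributes the empty assignment. If some part has no vertex, the formula is unsatisfiable and we stop. Two vertices are adjacent if they agree on their common variables.

Arrange the parts in $h$ blocks of $w$ parts each. Put $\gamma_\ell=\gamma_0/2^{\ell+1}$ for $\ell\ge1$, and for $\ell\in[r-1]$ let
$$B_\ell=\{b^J\mid J\text{ lies within one block and }|J|\ge\gamma_\ell w\}.$$

We verify (3). A point $u\in\operatorname{conv}B_\ell$ is the expectation of $b^J$ for a random set $J$. Some block contains $J$ with probability at least $1/h$. Conditioned on this event, let $\pi_j$ be the probability that $j\in J$, and let $J'$ consist of the indices in the block with $\pi_j\ge\gamma_{\ell+1}$. Then
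$$\gamma_\ell w\le\sum_j\pi_j\le|J'|+\gamma_{\ell+1}w.$$
Thus $|J'|\ge\gamma_{\ell+1}w$, which means $b^{J'}\in B_{\ell+1}$. Moreover $u\ge(\gamma_{\ell+1}/h)b^{J'}$. So $P(G)$ and the sets $B_\ell$ form an $(r,H)$-system with $H=h\lceil2^r/\gamma_0\rceil$, and we can take $\beta=2$.

If the formula is satisfiable, then $G$ has a full clique. By Lemma 2 the system is $M_0$-exposed.

Suppose instead that every assignment violates at least $\gamma_0m$ clauses. Any clique extends to an assignment satisfying all groups that the clique meets. It therefore misses at least
$$\gamma_0m/w\ge\gamma_0hw/4=\gamma_1hw$$
parts, and at least $\gamma_1w$ of these lie in one block. By Lemma 2 the system is covered. An algorithm with ratio $\alpha$, applied to the instance of Lemma 1, thus distinguishes the two cases.

This instance has $\rho\le2M_0=C_1h^k$. The graph has at most $hw8^w$ vertices, $N\le rh2^w$, and $h\le2^w$. So both $L$ and the construction time are at most $2^{C_2w}$. The constants $C_1$ and $C_2$ depend on $k$, $\alpha$ and $\gamma_0$, but not on $h$ or $m$.

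Given $\rho_0\ge C_1$, choose $h=\lfloor(\rho_0/C_1)^{1/k}\rfloor$. Then $\rho\le\rho_0$ and $\rho_0^{1/k}\le2C_1^{1/k}h$. It follows that
$$c\rho_0^{1/k}(\log L)^2\le2cC_1^{1/k}C_2^2\,hw^2\le8cC_1^{1/k}C_2^2\,m.$$
For $c=c_0/(8C_1^{1/k}C_2^2)$, an algorithm as in the statement would distinguish the two kinds of formulas in time $O(2^{c_0m})$. This contradicts Gap-ETH. □

For a non-integer constant $\alpha>2$, Theorems 3 and 4 both apply with $k=\lfloor\alpha\rfloor-1$. Under Gap-ETH the optimal running time is therefore $L^{\Theta(\rho^{1/k}\log L)}$ for sufficiently large $\rho$.

## 6. Conclusion and outlook

For multicriteria linear programs with an unbounded number of criteria, even a coarse estimate of the ε-indicator of a finite approximation is hard to obtain. The ideal point gives the ratio $2N-1$, and no polynomial-time algorithm attains a computable sublinear ratio unless FPT = W[1]. Under Gap-ETH, the cost of a constant ratio falls in steps. The exponent of $L$ has order $\rho\log L$ for ratios strictly between 2 and 3, order $\sqrt\rho\,\log L$ strictly between 3 and 4, and so on.

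The following questions remain open:

- What is the optimal running time when the ratio is exactly an integer $\alpha\ge2$?
- Can ratios $o(N)$ be excluded assuming only P ≠ NP?
- For every constant $c>0$, is a ratio $cN+O(1)$ achievable in polynomial time?
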